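# The exact worst-case error of the truncated SVD of a low-rank matrix at a given signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat A_r$ be the rank-$r$ truncated SVD of $\hat A=A+E\in\mathbb R^{d_1\times d_2}$, where $A$ has rank $r$. Qi, Wang and Shao proved the Ky Fan norm bound $\|\hat A_r-A\|_{(k)}\le 3\|E_r\|_{(k)}$. Under the condition $\|E\|\le\rho\,\sigma_r(A)$, we replace the constant 3 by $\nu(\rho)$ for all $k$, and by $\mu(\rho)$ for $k\le r$, where $\mu$ and $\nu$ are explicit maxima in one variable. As $\rho$ runs through $(0,1/2)$, $\mu$ increases from $2/\sqrt3$ to $(1+\sqrt5)/2$ and $\nu$ from $2$ to $\sqrt5$. At $\rho=1/2$ they jump to 2 and 3. If $2r\le\min\{d_1,d_2\}$, then $\mu$ is best possible for $k\le r$ and $\nu$ is best possible for $k\ge2r$. Under this size condition we also determine, in every unitarily invariant norm, the exact worst-case error for given bounds on $\|E\|$ and $\sigma_r(A)$. For $\rho<1/2$, we deduce improved bounds for the singular subspaces.

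**Keywords:** truncated singular value decomposition; Ky Fan norm; unitarily invariant norm; perturbation theory; best constant

**Mathematics Subject Classification:** 15A42, 15A60, 65F55

## 1. Introduction

Truncating the singular value decomposition (SVD) is a standard way to recover a low-rank matrix from a noisy observation. Consider the model
$$\hat A=A+E\in\mathbb R^{d_1\times d_2},$$
where the signal $A$ has rank $r\ge1$ and $E$ is a deterministic perturbation. Write the two SVDs as
$$A=U\Sigma_rV^T,\qquad \hat A=\hat U\hat\Sigma_r\hat V^T+\hat U_\perp\hat\Sigma_{r\perp}\hat V_\perp^T,$$
where $U,V,\hat U,\hat V$ have $r$ orthonormal columns and $\hat\Sigma_r$ contains the $r$ largest singular values of $\hat A$. The estimator is $\hat A_r=\hat U\hat\Sigma_r\hat V^T$, and $E_r$ is the same truncation of $E$. When $\hat A_r$ is not unique, our upper bounds hold for every choice, and worst cases range over all choices.

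Singular values $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ are continued by zeros, and $\|M\|_{(k)}=\sum_{i\le k}\sigma_i(M)$ is the Ky Fan norm. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $a\wedge b=\min\{a,b\}$.

The perturbation theory of singular subspaces goes back to Davis and Kahan [4] and Wedin [11], and Cai and Zhang [3] found rate-optimal bounds. For the matrix $A$ itself, Luo, Han and Zhang [6] bounded the Schatten norms of $\hat A_r-A$ by those of $E_r$. Their constants in the spectral, Frobenius and nuclear norms are $2$, $\sqrt5$ and $3$, and they showed that these are sharp when $(A,E)$ is unrestricted. Qi, Wang and Shao [8, Theorem 1.1] proved
$$\|\hat A_r-A\|_{(k)}\le3\|E_r\|_{(k)},\tag{1.1}$$
and also recorded the classical bound $2\|E\|_{(k)}$. Lyu and Wang [7] treated signals of arbitrary rank, with bounds that reduce to those of [6] at rank $r$. Tran, Vishnoi and Vu [9] gave spectral norm bounds for symmetric matrices with an eigenvalue gap, without optimizing the constants. Vu, Chunikhina and Raich [10] expanded $\hat A_r-A$ to second order in $E$.

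The extremal examples of [6] have $\|E\|>\sigma_r(A)/2$, and the truncation discards the whole signal. This paper asks how large the error can be when $\|E\|/\sigma_r(A)$ is at most a given number $\rho$.

The answer is expressed through a family of $2\times2$ matrices. For $0<\rho<1/2$ and $c\in[-1,1]$, put
$$\alpha=\frac1\rho,\qquad \gamma(c)=\frac\alpha2-\sqrt{\frac{\alpha^2}4-1+c^2},\qquad M(c)=\begin{pmatrix}c&\sqrt{1-c^2}\\ \sqrt{1-c^2}&\gamma(c)\end{pmatrix},$$
and let $\mathcal M_\rho=\{M(c):-1\le c\le1\}$. For $\rho\ge1/2$, let $\mathcal M_\rho=\{\operatorname{diag}(2,1)\}$. Define
$$\mu=\mu(\rho)=\max_{M\in\mathcal M_\rho}\|M\|,\qquad \nu=\nu(\rho)=\max_{M\in\mathcal M_\rho}\|M\|_*.\tag{1.2}$$
We begin with the upper bound.

**Theorem 1.1.** *Let $\hat A=A+E$ with $\operatorname{rank}(A)=r$ and $\|E\|\le\rho\,\sigma_r(A)$, where $\rho>0$. Then, for every $k\ge1$,*
$$\|\hat A_r-A\|_{(k)}\le\min\Big\{\mu\|E\|_{(k)},\ \ \mu\|E_r\|_*+(\nu-\mu)\,r\,\sigma_{r+1}(E)\Big\}.\tag{1.3}$$
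*In particular,*
$$\|\hat A_r-A\|_{(k)}\le\mu\|E_r\|_{(k)}\quad(k\le r),\qquad \|\hat A_r-A\|_{(k)}\le\nu\|E_r\|_{(k)}\quad(\text{all }k).\tag{1.4}$$

**Remark 1.1.** Every pair $(A,E)$ satisfies the noise condition for some $\rho$, and $\nu\le3$. Hence Theorem 1.1 contains (1.1). For $\rho<1/2$, Lemma 2.2 gives
$$\mu<\varphi:=\frac{1+\sqrt5}2,\qquad \nu<\sqrt5 .$$
By Ky Fan's dominance theorem, the first bound in (1.3) holds in every unitarily invariant norm.

**Remark 1.2.** As $\rho\to0$, $\mu$ tends to $2/\sqrt3$, the known norm of triangular truncation on $2\times2$ matrices [1]. This agrees with the first-order term $E-(I-UU^T)E(I-VV^T)$ in [10].

To describe the worst case, define for $\rho,\varepsilon>0$ the class
$$\mathcal F_r(\rho,\varepsilon)=\{(A,E):\ \operatorname{rank}(A)=r,\ \sigma_r(A)\ge\varepsilon/\rho,\ \|E\|\le\varepsilon\}.$$

**Theorem 1.2.** *For every $(A,E)\in\mathcal F_r(\rho,\varepsilon)$ there are $M_1,\dots,M_r\in\mathcal M_\rho$ such that*
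$$\sigma_j(\hat A_r-A)\le\varepsilon\sigma_1(M_j),\qquad \sigma_{2r+1-j}(\hat A_r-A)\le\varepsilon\sigma_2(M_j),\qquad j=1,\dots,r.\tag{1.5}$$
*If $2r\le d_1\wedge d_2$, then for every unitarily invariant norm $N$ on $\mathbb R^{d_1\times d_2}$,*
$$\max_{(A,E)\in\mathcal F_r(\rho,\varepsilon)}N(\hat A_r-A)=\varepsilon\max_{M_1,\dots,M_r\in\mathcal M_\rho}N(M_1\oplus\dots\oplus M_r\oplus0),\tag{1.6}$$
*and the maximum is attained by a pair with $\sigma_1(E)=\dots=\sigma_{2r}(E)=\varepsilon$.*

Let $C_k(\rho)$ be the smallest constant that can replace 3 in (1.1) under the condition $\|E\|\le\rho\,\sigma_r(A)$.

**Corollary 1.1.** *Let $2r\le d_1\wedge d_2$ and $l=(k\wedge2r)-(k\wedge r)$. Then*
$$\max_{(A,E)\in\mathcal F_r(\rho,\varepsilon)}\|\hat A_r-A\|_{(k)}=\varepsilon\big[(k\wedge r)\mu+l(\nu-\mu)\big].\tag{1.7}$$
*Moreover, $C_k(\rho)\ge\mu+\frac lr(\nu-\mu)$. Equality holds if $k\le r$, if $k\ge2r$, or if $\rho\ge1/2$.*

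**Remark 1.3.** When $r<k<2r$ and $\rho<1/2$, formula (1.7) is still exact, but we do not determine $C_k(\rho)$. In that range, (1.3) gives $C_k(\rho)\le\min\{k\mu/r,\nu\}$.

For $\rho<1/2$, the same method lowers the constant 2 in the $\sin\Theta$ bounds of [6, 8] below $\sqrt2$, and the Frobenius constant $\sqrt5$ of [6] below $\sqrt3$. These results are in Section 3.

## 2. Proofs

Throughout, $D=\hat A_r-A$, and $\preceq$ is the positive semidefinite order. For symmetric $X$ we write $X=X^+-X^-$ and $|X|=X^++X^-$. A contraction is a matrix of spectral norm at most 1. We use two standard facts.

- The square root is operator monotone and operator concave on positive semidefinite matrices [2, Chapter V].
- Given two symmetric orthogonal matrices, the space is an orthogonal sum of common invariant subspaces of dimension at most two (Jordan's lemma; see [5]).

### 2.1. Auxiliary lemmas

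The first lemma reduces the dimension.

**Lemma 2.1.** *The pair $(A,E)$ can be replaced by a pair of $2r\times2r$ matrices for which, with $r\times r$ blocks,*
$$\hat A=\operatorname{diag}(\hat\Sigma_r,T),\qquad \hat A_r=\operatorname{diag}(\hat\Sigma_r,0),\qquad D=E-\operatorname{diag}(0,T).\tag{2.1}$$
*The replacement preserves the nonzero singular values of $A$, $D$, $\hat U_\perp^TA$ and $A\hat V_\perp$, and increases no singular value of $E$. After it, $\sigma_i(T)\le\sigma_i(E)$ for all $i$.*

*Proof.* Append zero rows and columns, if necessary, so that $d_1,d_2\ge2r$. Choose $L_1=[\hat U,L_1']$ and $L_2=[\hat V,L_2']$ with $2r$ orthonormal columns whose spans contain the columns of $U$ and $V$, respectively. Replace each matrix $M$ by $L_1^TML_2$.

The new $\hat A$ is block diagonal, and its second block $T$ has norm at most the old $\sigma_{r+1}(\hat A)$. Thus $\operatorname{diag}(\hat\Sigma_r,0)$ is a rank-$r$ truncated SVD of the new $\hat A$. The column and row spaces of $A$, $D$, $(I-\hat U\hat U^T)A$ and $A(I-\hat V\hat V^T)$ lie in the spans of $L_1$ and $L_2$, so their nonzero singular values are preserved. Compression does not increase those of $E$. Finally, Weyl's inequality and $\operatorname{rank}(A)=r$ give $\sigma_i(T)=\sigma_{r+i}(\hat A)\le\sigma_i(E)$. □

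In the rest of this subsection $\rho<1/2$, so $\alpha>2$. Put
$$g(z)=\frac\alpha2-\sqrt{\frac{\alpha^2}4-z}\quad(0\le z\le1),\qquad \tau=g(1),\qquad f(\lambda)=\lambda(\lambda^2-1)(\alpha-\lambda).$$
Then $\gamma(c)=g(1-c^2)$ and $g(z)(\alpha-g(z))=z$. In particular, $0<\tau<1$ and $\alpha\tau=1+\tau^2$. Convexity of $g$ gives $g(z)\le\tau z$. The function $\gamma$ is even and concave, with $\gamma(\pm1)=0$ and $|\gamma'|<1$. Hence $0\le\gamma(c)\le1-|c|$.

**Lemma 2.2.**

*(a) On $(0,1/2)$, $\mu$ increases from $2/\sqrt3$ to $\varphi$ and $\nu$ increases from $2$ to $\sqrt5$. These limits are not attained.*

*(b) If $1\le x\le\varphi$, $0\le y\le1$ and $f(x)\le f(-y)$, then some $M\in\mathcal M_\rho$ has $\sigma_1(M)\ge x$ and $\sigma_2(M)=y$.*

*(c) $\mu\ge2/\sqrt{3-\tau}$.*

*Proof.* Write $s=\sqrt{1-c^2}$, $\gamma=\gamma(c)$ and $t=c+\gamma$. As $c$ runs through $[-1,1]$, $t$ increases from $-1$ to $1$. We have
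$$\operatorname{tr}M(c)=t,\qquad -\det M(c)=1-ct=\gamma(\alpha-t)\ge0.\tag{2.2}$$
So the eigenvalues of $M(c)$ can be written $p(c)\ge0\ge-q(c)$.

(a) Since $\gamma\ge0$, we have $q(c)\le p(-c)$. Also $(p+q)^2=(c-\gamma)^2+4s^2$. Therefore
$$\mu=\max_{|c|\le1}p(c),\qquad \nu^2=\max_{0\le c\le1}\big[(c+\gamma(c))^2+4(1-c^2)\big].\tag{2.3}$$
Comparison with $c=0$ shows that neither maximum occurs at $|c|=1$. For $|c|<1$, the number $\gamma=s^2/(\alpha/2+\sqrt{\alpha^2/4-s^2})$ is strictly increasing in $\rho$. Hence so are $\mu$ and $\nu$.

As $\rho\to0$, $\gamma\to0$ uniformly. The limits of $\mu$ and $\nu$ are then $\max_c\frac12(c+\sqrt{4-3c^2})=2/\sqrt3$ and $2$. As $\rho\to1/2$, $\gamma\to1-|c|$ uniformly. Only $c\ge0$ matters in (2.3), and the limits are $\max_{0\le c\le1}(\frac12+\sqrt{5/4-c})=\varphi$ and $\sqrt5$.

(b) By (2.2), each eigenvalue $\lambda$ of $M(c)$ satisfies
$$\lambda^2-1=t(\lambda-c),\qquad \lambda(\alpha-\lambda)=(\alpha-t)(\lambda-\gamma),\qquad(\lambda-c)(\lambda-\gamma)=s^2.$$
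Thus $f(p(c))=f(-q(c))=t(\alpha-t)s^2$.

Let $c_0$ be the zero of $t$. Then $q(c_0)=1$ and $q(1)=0$, so $q(c)=y$ for some $c\in[c_0,1]$. For this $c$ we have $t\ge0$, so $p(c)=\sigma_1(M(c))$ and $q(c)=\sigma_2(M(c))$. The first column of $M(c)$ is a unit vector, so $1\le p(c)<\varphi$. On $[1,\varphi]$,
$$f'(\lambda)>(3\lambda^2-1)(2-\lambda)-\lambda(\lambda^2-1)=2(2\lambda-1)(1+\lambda-\lambda^2)\ge0.$$
Hence $f(x)\le f(-y)=f(p(c))$ implies $x\le p(c)$.

(c) Take $y=(3-\tau)^{-1/2}$ and $x=2y\in[1,\sqrt2]$. Using $\alpha\tau=1+\tau^2$, we get
$$f(-y)-f(2y)=y^3\big[(2-\tau)(\alpha+y)-2(1+\tau)(\alpha-2y)\big]=3y^3\big[(2+\tau)y-(1+\tau^2)\big].$$
This is positive, because
$$(2+\tau)^2-(3-\tau)(1+\tau^2)^2=1+5\tau(1-\tau)+\tau^3(1-\tau)(2-\tau)>0.$$
Now apply (b). □

For the next two lemmas, assume (2.1) and the normalization
$$\|E\|\le1,\qquad \sigma_r(A)\ge\alpha>2.\tag{2.4}$$
Let $n=2r$. The usual symmetrization $\widetilde M=\begin{pmatrix}0&M\\M^T&0\end{pmatrix}$ of an $n\times n$ matrix $M$ has eigenvalues $\pm\sigma_i(M)$. Split $\mathbb R^{2n}=\mathcal S_1\oplus\mathcal S_2$, where $\mathcal S_1$ is spanned by the coordinates belonging to the first $r$ rows and the first $r$ columns of $M$, and $\mathcal S_2$ by the others. Both subspaces have dimension $n$. In this splitting, (2.1) gives
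$$\widetilde E=\begin{pmatrix}\widetilde E_{11}&F\\F^T&\widetilde E_{22}\end{pmatrix},\qquad \widetilde D=\begin{pmatrix}\widetilde E_{11}&F\\F^T&B\end{pmatrix},\qquad \|B-\widetilde E_{22}\|=\|T\|\le1.$$
The strength of the signal enters through the following lemma.

**Lemma 2.3.** *Under (2.1) and (2.4),*
$$F^TF+B^2\succeq\pm\alpha B\qquad\text{and}\qquad\pm B\preceq g(F^TF).\tag{2.5}$$

*Proof.* The nonzero eigenvalues of $\widetilde A$ have modulus at least $\alpha$, so $\widetilde A^2\succeq\pm\alpha\widetilde A$. On $\mathcal S_2$, the matrix $\widetilde A$ acts as $-\widetilde D$. Compressing to $\mathcal S_2$ gives the first inequality.

We claim that $\|B\|\le1$. Suppose $By=\lambda y$ with $\|y\|=1$ and $|\lambda|>1$. Then $\|\widetilde E_{22}y\|\ge|\lambda|-1$, and so
$$\alpha|\lambda|-\lambda^2\le\|Fy\|^2\le1-\|\widetilde E_{22}y\|^2\le2|\lambda|-\lambda^2.$$
This contradicts $\alpha>2$.

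It follows that $\frac\alpha2I\mp B\succeq0$. The first inequality can be written as
$$\Big(\frac\alpha2I\mp B\Big)^2\succeq\frac{\alpha^2}4I-F^TF,$$
and the right side is positive definite. Taking square roots proves the second inequality. □

The error is a nonlinear function of $E$, but Lemma 2.3 lets us bound it by a convex one. Fix a symmetric contraction $X$ on $\mathcal S_1\oplus\mathcal S_2$. Let $X_2$ be its lower right block, and let $X^0$ be $X$ with that block replaced by zero. For symmetric contractions $H$, define
$$\Psi(H)=\operatorname{tr}(X^0H)+\operatorname{tr}\big(|X_2|\,g(G^TG)\big),\qquad H=\begin{pmatrix}H_1&G\\G^T&H_2\end{pmatrix}.$$

**Lemma 2.4.** *The function $\Psi$ is convex, and $\operatorname{tr}(X\widetilde D)\le\Psi(\widetilde E)$. For every symmetric contraction $H$:*

*(a) $\Psi(H)\le\mu\|X\|_*$;*

*(b) $\Psi(H)\le n\nu$ if $X^2=I$;*

*(c) $\Psi(H)\le\mu\|H\|_*$.*

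*Proof.* The map $G\mapsto\frac{\alpha^2}4I-G^TG$ is concave in the order $\preceq$. Since the square root is operator monotone and operator concave, $G\mapsto g(G^TG)$ is convex in that order. Hence $\Psi$ is convex. By (2.5),
$$\operatorname{tr}(X_2B)=\operatorname{tr}(X_2^+B)-\operatorname{tr}(X_2^-B)\le\operatorname{tr}\big(|X_2|g(F^TF)\big),$$
which gives $\operatorname{tr}(X\widetilde D)\le\Psi(\widetilde E)$.

For the three bounds, let $K$ be a symmetric orthogonal matrix with $KX_2=X_2K=|X_2|$. Since $G^TG\preceq I-H_2^2$, operator monotonicity gives
$$g(G^TG)\preceq\gamma(H_2).\tag{2.6}$$
For unit vectors $x\in\mathcal S_1$ and $y\in\mathcal S_2$, denote the compression of $H$ to their span by
$$h=\begin{pmatrix}h_1&h_{12}\\h_{12}&h_2\end{pmatrix}=\begin{pmatrix}x^THx&x^THy\\x^THy&y^THy\end{pmatrix}.$$
It is a symmetric contraction.

(a) As $\mu>1$, the inequality $M(c)\preceq\mu I$ is equivalent to
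$$\gamma(c)\le\theta(c):=\mu-\frac{1-c^2}{\mu-c}=-c+\frac{\mu^2-1}{\mu-c}.$$
On $[-1,1]$, $\gamma$ is concave and $\theta$ is convex. By separation, there is an affine function $\ell(c)=\kappa+\omega c$ with $\gamma\le\ell\le\theta$. Here $\kappa\ge\gamma(0)>0$.

Since $\gamma$ is even, (2.6) yields $g(G^TG)\preceq\kappa I\pm\omega H_2$. Use the minus sign against $X_2^+$ and the plus sign against $X_2^-$. This gives
$$\Psi(H)\le\operatorname{tr}(XY),\qquad Y=\begin{pmatrix}H_1&G\\G^T&\kappa K-\omega H_2\end{pmatrix}.$$
It suffices to prove $\|Y\|\le\mu$. Every vector lies in the span of some $x,y$ as above, and the compression of $Y$ to this span is at most
$$Y(h)=\begin{pmatrix}h_1&h_{12}\\h_{12}&\ell(-h_2)\end{pmatrix}.$$
This matrix is affine in $h$. Moreover, $h$ is a convex combination of $\pm I$ and reflections $\begin{pmatrix}c&s\\s&-c\end{pmatrix}$ with $c^2+s^2=1$. For a reflection, $Y(h)\preceq\mu I$ follows from $\ell(c)\le\theta(c)$. For $h=\pm I$, it follows from $\ell(\mp1)\le\theta(\mp1)=\mu$. Thus $Y\preceq\mu I$. Replacing $(H,K)$ by $(-H,-K)$ gives $-Y\preceq\mu I$.

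(b) Apply Jordan's lemma to $X$ and $\operatorname{diag}(I,-I)$, taking the common invariant subspaces to be minimal. Both $X^0$ and $\operatorname{diag}(0,|X_2|)$ preserve them, so $\Psi(H)$ is a sum of one contribution from each subspace.

A one-dimensional subspace lies in $\mathcal S_1$ or in $\mathcal S_2$, and contributes at most $1\le\nu/2$. A two-dimensional one has an orthonormal basis $x\in\mathcal S_1$, $y\in\mathcal S_2$ in which $X$ acts as $\begin{pmatrix}-\xi&\eta\\\eta&\xi\end{pmatrix}$ with $\xi^2+\eta^2=1$. By (2.6) and Jensen's inequality, its contribution is at most
$$-\xi h_1+2\eta h_{12}+|\xi|\gamma(h_2)\le\sqrt{(a+\gamma(b))^2+4h_{12}^2},\qquad a=|h_1|,\quad b=|h_2|.$$
From $\det(I\pm h)\ge0$ we get $h_{12}^2\le(1-\max\{a,b\})(1+\min\{a,b\})$.

If $a\le b$, the radicand is at most $(b+\gamma(b))^2+4(1-b^2)$, which is at most $\nu^2$ by (2.3). If $a\ge b$, it is at most $(a+\gamma(b))^2+4(1-a)(1+b)$. This expression is convex in $a\in[b,1]$. It is at most $\nu^2$ at $a=b$, and at most $4\le\nu^2$ at $a=1$.

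Each subspace therefore contributes at most $\nu/2$ per dimension. The total dimension is $2n$, which proves (b).

(c) We have $g(G^TG)\preceq\tau G^TG\preceq\tau(H^2)_{22}\preceq\tau|H|_{22}$. With $W=\operatorname{diag}(0,|X_2|)$, it follows that
$$\Psi(H)\le\operatorname{tr}\big[(X^0+\tau W)H^+\big]+\operatorname{tr}\big[(-X^0+\tau W)H^-\big].$$
So it suffices to prove $\pm X^0+\tau W\preceq\mu I$. Let $v=v_1+v_2$ be a unit vector with $v_i\in\mathcal S_i$, and put $z=\|v_2\|^2$. Then
$$v^T(\pm X^0+\tau W)v=\operatorname{tr}(Z^TX)\le\|Z\|_*,\qquad Z=\pm v_1v_1^T\pm2v_1v_2^T+\tau(Kv_2)v_2^T.$$
The nonzero singular values of $Z$ are those of $\begin{pmatrix}1-z&2\sqrt{z(1-z)}\\0&\tau z\end{pmatrix}$. For a $2\times2$ matrix, the squared nuclear norm equals the squared Frobenius norm plus twice the modulus of the determinant. Hence
$$\|Z\|_*^2=1+2(1+\tau)z-(1+\tau)(3-\tau)z^2\le\frac4{3-\tau}\le\mu^2,$$
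where the last step is Lemma 2.2(c). □

### 2.2. Proof of Theorem 1.1

*Proof.* The right side of (1.3) is nondecreasing in the singular values of $E$. By Lemma 2.1, we may therefore assume (2.1) and $k\le2r$. That lemma and the triangle inequality give, for any $\rho$,
$$\|D\|_{(k)}\le\|E\|_{(k\wedge2r)}+\|E\|_{(k\wedge r)}.\tag{2.7}$$
By monotonicity, (2.7) also holds for the original pair. Its right side is at most $2\|E\|_{(k)}$ and at most $2\|E_r\|_*+r\sigma_{r+1}(E)$. This proves (1.3) for $\rho\ge1/2$.

Now let $\rho<1/2$, and rescale so that (2.4) holds. We split the noise as in the usual variational formula for Ky Fan norms [2, Chapter IV]. Given $b\in[0,1]$, clip the eigenvalues of $\widetilde E$ to $[-b,b]$. The clipped matrix has norm at most $b$, and the remainder has norm at most $1-b$. So there are symmetric contractions $H',H''$ with
$$\widetilde E=bH'+(1-b)H'',\qquad(1-b)\|H''\|_*=2\sum_i(\sigma_i(E)-b)_+ .$$
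By convexity and Lemma 2.4(c),
$$\operatorname{tr}(X\widetilde D)\le b\,\Psi(H')+2\mu\sum_i(\sigma_i(E)-b)_+.\tag{2.8}$$

Using the spectral decomposition of $\widetilde D$, choose a symmetric contraction $X$ with $\|X\|_*\le2k$ and $\operatorname{tr}(X\widetilde D)=2\|D\|_{(k)}$. Take $b=\sigma_k(E)$. Then (2.8) and Lemma 2.4(a) give
$$\|D\|_{(k)}\le\mu kb+\mu\big(\|E\|_{(k)}-kb\big)=\mu\|E\|_{(k)}.$$

Next, choose a symmetric orthogonal $X$ with $X\widetilde D=|\widetilde D|$, and take $b=\sigma_{r+1}(E)$. Then (2.8) and Lemma 2.4(b) give
$$\|D\|_{(k)}\le\|D\|_*\le\nu rb+\mu\big(\|E_r\|_*-rb\big).$$
This proves (1.3). Finally, (1.4) follows from $\mu\le\nu$ and $r\sigma_{r+1}(E)\le\|E_r\|_*$. □

### 2.3. Proof of Theorem 1.2

*Proof.* By scaling, take $\varepsilon=1$.

*Upper bound.* We may assume (2.1). Then $\|D\|\le2$, and $\sigma_{r+1}(D)\le1$ because $D-E$ has rank at most $r$. This proves (1.5) for $\rho\ge1/2$.

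Let $\rho<1/2$, and suppose first that $D$ is invertible. Put $\delta_i=\sigma_i(D)$. By Theorem 1.1, $0<\delta_i\le\mu<\varphi<\alpha$ for $i\le n$. Thus
$$R=\widetilde D^2-\alpha\widetilde D$$
is invertible and has exactly $n$ negative eigenvalues. By (2.5), its quadratic form is nonnegative on $\mathcal S_2$.

We claim that
$$v^T(\widetilde D^2-I)v\le0\qquad\text{and}\qquad v^TR^{-1}v\le0\qquad(v\in\mathcal S_1).\tag{2.9}$$
The first inequality holds because $\widetilde Dv=\widetilde Ev$. Suppose the second fails, and put $w=R^{-1}v$. Then $w^TRw=v^Tw>0$, so $w\notin\mathcal S_2$. Also $u^TRw=u^Tv=0$ for all $u\in\mathcal S_2$. Hence $R$ is nonnegative on $\mathcal S_2+\mathbb Rw$, which has dimension $n+1$. This is impossible in $\mathbb R^{2n}$, since $R$ has $n$ negative eigenvalues.

For $\beta>0$, define
$$\chi_\beta(\lambda)=\lambda^2-1+\frac\beta{\lambda^2-\alpha\lambda}=\frac{f(\lambda)-\beta}{\lambda(\alpha-\lambda)}.$$
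By (2.9), $\chi_\beta(\widetilde D)$ is nonpositive on $\mathcal S_1$. So it has at most $n$ positive eigenvalues.

Fix $j\le r$. If $\delta_j\le1$, then also $\delta_{n+1-j}\le1$, and Lemma 2.2(b) with $x=y=1$ provides $M_j$.

If $\delta_j>1$, then $f(\delta_i)>0$ for all $i\le j$. We claim that
$$f(\delta_i)\le f(-\delta_{i'})\quad\text{for some } i\le j\text{ and } i'\le n+1-j.\tag{2.10}$$
Otherwise there is $\beta>0$ with $f(-\delta_{i'})<\beta<f(\delta_i)$ for all such $i$ and $i'$. Then $\chi_\beta$ is positive at the $n+1$ eigenvalues
$$\delta_1,\dots,\delta_j,\ -\delta_1,\dots,-\delta_{n+1-j}$$
of $\widetilde D$, a contradiction.

In (2.10) we have $f(-\delta_{i'})>0$, which forces $\delta_{i'}<1$. Lemma 2.2(b) now gives $M_j\in\mathcal M_\rho$ with
$$\sigma_1(M_j)\ge\delta_i\ge\delta_j,\qquad \sigma_2(M_j)=\delta_{i'}\ge\delta_{n+1-j}.$$
This is (1.5).

To remove the invertibility assumption, write
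$$D=[\hat U,U]\operatorname{diag}(\hat\Sigma_r,-\Sigma_r)[\hat V,V]^T.$$
The middle factor is invertible, since $\sigma_r(\hat A)\ge\alpha-1>0$. Keep $\hat A$ and $\Sigma_r$ fixed, and perturb the orthonormal frames $U,V$ so that the outer factors become invertible. The perturbation can be arbitrarily small. We obtain pairs in $\mathcal F_r(\rho(1+\eta),1+\eta)$ that converge to $(A,E)$ as $\eta\downarrow0$, and (1.5) holds for them when $\eta$ is small. Since $M(c)$ is continuous in $(c,\rho)$ and $c$ ranges over a compact interval, (1.5) passes to the limit.

The matrix $D$ has rank at most $2r$, and a unitarily invariant norm is a symmetric, nondecreasing function of the singular values. Hence (1.5) gives "$\le$" in (1.6).

*Lower bound.* Let $\rho<1/2$. With $s,\gamma,t$ as in Lemma 2.2, set
$$A(c)=-\begin{pmatrix}\alpha-\gamma&s\\s&\gamma\end{pmatrix},\qquad E(c)=\begin{pmatrix}c&s\\s&-c\end{pmatrix}.\tag{2.11}$$
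Because $\gamma(\alpha-\gamma)=s^2$, the matrix $A(c)$ has rank one and singular value $\alpha$. The matrix $E(c)$ is orthogonal, and
$$A(c)+E(c)=\operatorname{diag}(t-\alpha,-t),\qquad |t-\alpha|>1\ge|t|.$$
Given $c_1,\dots,c_r$, take $A=\bigoplus_jA(c_j)\oplus0$ and $E=\bigoplus_jE(c_j)\oplus0$. This pair belongs to $\mathcal F_r(\rho,1)$. The truncation keeps exactly the first diagonal entry of each block, so
$$\hat A_r-A=M(c_1)\oplus\dots\oplus M(c_r)\oplus0.$$

For $\rho\ge1/2$, use $r$ signal blocks $\operatorname{diag}(2,0)$ and $r$ noise blocks $\operatorname{diag}(-1,1)$. This is the limiting form of the example in [6, Theorem 3]. Here $\hat A=I_{2r}\oplus0$, and the truncation that keeps the second entry of each block has error blocks $\operatorname{diag}(-2,1)$.

In both cases $\sigma_1(E)=\dots=\sigma_{2r}(E)=1$. Since $\mathcal M_\rho$ is compact, the maximum in (1.6) is attained by such a pair. □

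### 2.4. Proof of Corollary 1.1

*Proof.* Put $m=(k\wedge r)-l$. The first $k\wedge2r$ singular values of $D$ consist of the $m$ largest ones and the $l$ pairs with indices $(j,2r+1-j)$, $r-l<j\le r$. By (1.5), their sum is at most $\varepsilon(m\mu+l\nu)$. This value is attained in (1.6) by taking $l$ blocks of nuclear norm $\nu$ and $r-l$ blocks of spectral norm $\mu$. This proves (1.7).

The extremal pair has $\|E_r\|_{(k)}=(k\wedge r)\varepsilon$, which gives the lower bound on $C_k(\rho)$. The matching upper bound is (1.4) when $k\le r$ or $k\ge2r$. When $\rho\ge1/2$ and $r<k<2r$, it follows from (2.7) and $\|E\|_{(k)}\le\frac kr\|E\|_{(r)}$. □

## 3. Perturbation bounds of singular subspaces

In this section $0<\rho<1/2$. Recall that $\tau=g(1)=\frac{1-\sqrt{1-4\rho^2}}{2\rho}<1$. The nonzero singular values of $\sin\Theta(\hat U,U)$ are those of $\hat U_\perp^TU$, and similarly for $V$.

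### 3.1. Upper bounds

**Theorem 3.1.** *Let $\operatorname{rank}(A)=r$ and $\|E\|\le\rho\,\sigma_r(A)$ with $0<\rho<1/2$. Then, for every $k\ge1$,*
$$\max\big\{\|\sin\Theta(\hat U,U)\|_{(k)},\ \|\sin\Theta(\hat V,V)\|_{(k)}\big\}\le\sqrt{1+\tau^2}\ \frac{\|E_r\|_{(k)}}{\sigma_r(A)}.\tag{3.1}$$
*Moreover,*
$$\|\hat A_r-A\|_F\le\sqrt{2+\tau^2}\ \|E_r\|_F.\tag{3.2}$$

*Proof.* We first show that
$$\max\{\sigma_i(\hat U_\perp^TA),\ \sigma_i(A\hat V_\perp)\}\le\sqrt{1+\tau^2}\,\sigma_i(E)\quad\text{for all }i.\tag{3.3}$$
For this we may assume (2.1) and (2.4). Put $\Gamma=g(F^TF)$. By (2.5), $B=\Gamma^{1/2}J\Gamma^{1/2}$ for a symmetric contraction $J$. Since $\Gamma\preceq\tau F^TF\preceq\tau I$,
$$B^2=\Gamma^{1/2}J\Gamma J\Gamma^{1/2}\preceq\tau\Gamma\preceq\tau^2F^TF.$$
Hence $(\widetilde A^2)_{22}=F^TF+B^2\preceq(1+\tau^2)(\widetilde E^2)_{22}$. The two diagonal blocks of this inequality read
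$$\hat U_\perp^TAA^T\hat U_\perp\preceq(1+\tau^2)\hat U_\perp^TEE^T\hat U_\perp,\qquad \hat V_\perp^TA^TA\hat V_\perp\preceq(1+\tau^2)\hat V_\perp^TE^TE\hat V_\perp,$$
and (3.3) follows.

Since $\hat U_\perp^TU=\hat U_\perp^TAV\Sigma_r^{-1}$, we have $\sigma_i(\hat U_\perp^TU)\le\sigma_i(\hat U_\perp^TA)/\sigma_r(A)$. Summing over $i\le k\wedge r$, and arguing in the same way for $V$, proves (3.1). Finally,
$$\|D\|_F^2=\|\hat U^TE\|_F^2+\|\hat U_\perp^TA\|_F^2,$$
and both matrices on the right have rank at most $r$. So (3.3) gives (3.2). □

**Remark 3.1.** For $k=1$ and $\rho=\|E\|/\sigma_r(A)$, (3.1) says that the largest principal angle is at most $\frac12\arcsin(2\rho)$. This is the form familiar from the $\sin2\Theta$ theorem of Davis and Kahan [4] for symmetric matrices.

### 3.2. Lower bounds

**Theorem 3.2.** *If $2r\le d_1\wedge d_2$ and $0<\rho<1/2$, there is a pair $(A,E)$ with $\operatorname{rank}(A)=r$ and $\|E\|=\rho\,\sigma_r(A)$ that gives equality in (3.1) for all $k$ and in (3.2).*

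*Proof.* Take $r$ copies of (2.11) with $c=0$, padded by zeros. The second row of $A(0)$ has norm $\sqrt{1+\tau^2}$, so all $r$ principal angles have sine $\sqrt{1+\tau^2}/\alpha$. Also $\|M(0)\|_F^2=2+\tau^2$, and the nonzero singular values of $E$ equal 1. □

## 4. Numerical values

Table 1 lists rounded values of the constants in (1.2), (3.1) and (3.2). The last row gives the earlier constants, which do not depend on $\rho$.

**Table 1.** Best constants when $2r\le d_1\wedge d_2$.

| $\rho$ | Ky Fan, $k\le r$ | Ky Fan, $k\ge2r$ | Frobenius | $\sin\Theta$ |
|---|---|---|---|---|
| $\downarrow0$ | 1.155 | 2.000 | 1.414 | 1.000 |
| 0.10 | 1.180 | 2.003 | 1.418 | 1.005 |
| 0.25 | 1.232 | 2.023 | 1.439 | 1.035 |
| 0.40 | 1.329 | 2.077 | 1.500 | 1.118 |
| $\uparrow1/2$ | 1.618 | 2.236 | 1.732 | 1.414 |
| Earlier bounds [6, 8] | 2 | 3 | 2.236 | 2 |

## 5. Conclusions

We have replaced the constant 3 in (1.1) by constants that depend on the signal-to-noise ratio and drop discontinuously once $\sigma_r(A)>2\|E\|$. When $2r\le d_1\wedge d_2$, they are best possible for $k\le r$ and for $k\ge2r$. Under the same size condition, the worst-case error of the truncated SVD over $\mathcal F_r(\rho,\varepsilon)$ is attained, in every unitarily invariant norm, by a direct sum of explicit $2\times2$ examples.

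For $r<k<2r$ and $\rho<1/2$, the worst-case error is known exactly in terms of $\|E\|$. It remains open whether the lower bound for $C_k(\rho)$ in Corollary 1.1 is an equality in that range.
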